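\documentclass[10pt,twocolumn,letterpaper]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[breaklinks,colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\vx}{\bm{x}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vdelta}{\bm{\delta}}
\newcommand{\norm}[1]{\Vert #1\Vert_2}

\begin{document}

\title{A One-Square Proof of the Upper Bound for\\ Worst-Case Attribution Deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Attributions explain the predictions of a neural network, but small changes to the input can distort them. Wang and Kong showed that a locally linear attribution moves by at most $\xi_{max}\varepsilon$ under perturbations of $\ell_2$-norm at most $\varepsilon$, where $\xi_{max}$ is the largest singular value of the attribution gradient, and that this value is attained. Their argument quotes Rayleigh's inequality, which contains the whole difficulty. In this work, the bound and its tightness are proved from the definition of a singular value, by taking one maximum and expanding one square. The device is to maximize over the gradient and its transpose together. The proof needs no spectral theorem, matrix decomposition, optimality condition or Cauchy--Schwarz inequality. The underlying matrix fact is classical, and the gain over the shortest classical proof known to us is the removal of one of its two estimates.
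\end{abstract}

\section{Introduction}\label{sec:intro}
Attribution methods score each input feature by its influence on a prediction. These scores can be manipulated: an imperceptible perturbation may change the explanation substantially and leave the predicted class intact \cite{ghorbani,dombrowski}. A user of such explanations therefore needs to know how far they can move around a given input.

Wang \& Kong \cite{wangkong} answer this question for locally linear attributions. Their main result \cite[Theorem~1]{wangkong} identifies the worst deviation over an $\ell_2$ ball of radius $\varepsilon$ as $\xi_{max}\varepsilon$, where $\xi_{max}$ is the largest singular value of the attribution gradient $H$. The proof invokes Rayleigh's inequality
\[
  \vdelta^\top HH^\top\vdelta\leq\lambda_{max}(HH^\top)\norm{\vdelta}^2,
\]
which is the desired estimate with both sides squared. Quoting that the spectral norm equals the largest singular value gives a one-line derivation of the same kind. We do not claim to shorten such a citation. Our concern is the proof with this step included.

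In this paper, the step is carried out directly. The shortest classical argument known to us picks a direction that $H^\top$ stretches most, shows that $H$ stretches no further, and then expands a square. We let $H$ and $H^\top$ compete in the same maximization, so that the middle step holds by definition. The contributions are the following:
\begin{itemize}
  \item The $\ell_2$ bound and its tightness are proved under the original hypotheses. The only result from analysis that we use is that a continuous function on the unit sphere attains its maximum.
  \item The companion bounds of \cite{wangkong} for Taylor remainders, $\ell_p$ balls and the label constraint are recovered. We also note that the equality clause of their $\ell_\infty$ theorem needs a sign condition.
\end{itemize}

Sec.~\ref{sec:related} fixes notation and reviews earlier work. Sec.~\ref{sec:formulation} states the problem, and Sec.~\ref{sec:bound} contains the proof. Sec.~\ref{sec:comparison} compares it with the known proofs, and Sec.~\ref{sec:conclusion} concludes.

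\section{Preliminaries and related works}\label{sec:related}
Let $f:\mathbb{R}^d\to\mathbb{R}^k$ be a twice-differentiable classifier, $f_y$ its logit for label $y$, and $g^y:\mathbb{R}^d\to\mathbb{R}^d$ the attribution for that label. For a fixed input $\vx$, write $H=\nabla g^y(\vx)$, with $H_{ij}=\partial g^y_j/\partial x_i$, and $P=HH^\top$.

As in \cite{wangkong}, a number $s\geq0$ is a \emph{singular value} of $H$ if $s^2$ is an eigenvalue of $P$. There are finitely many, and our proof produces one, so the existence of a largest singular value $\xi_{max}$ is not being assumed. We write $\vv_{max}$ for any unit vector with $P\vv_{max}=\xi_{max}^2\vv_{max}$.

\subsection{Attribution robustness}
Ghorbani \emph{et al.}\ \cite{ghorbani} and Dombrowski \emph{et al.}\ \cite{dombrowski} construct attacks on gradient-based attributions. For the saliency map $g^y=\nabla f_y$, Wang \emph{et al.}\ \cite[Theorem~3]{smoothed} bound the first-order deviation by the radius times the largest absolute eigenvalue of the Hessian. Wang \& Kong \cite{wangkong} treat general attributions, whose gradients need not be symmetric. All the upper bounds stated below are theirs.

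\subsection{The largest singular value}
The extremal description of the largest singular value goes back to Jordan, who maximized a bilinear form over pairs of unit vectors; see Stewart \cite{stewart}. Horn \& Johnson \cite{horn} derive Rayleigh's inequality by diagonalization. Geck \cite{geck} obtains an extreme eigenvalue of a symmetric matrix through congruence, without compactness. Chernov \cite{chernov} first shows by the Cauchy--Schwarz inequality that a matrix and its adjoint have the same norm, and then reduces to the Hermitian case.

Two ingredients of our proof are borrowed. Writing a maximally stretched vector as $A\vv=s\vu$ is the opening of the standard existence proof for the singular value decomposition (SVD), found in Golub \& Van Loan \cite{golub} and recently in Bandeira \emph{et al.}\ \cite[Theorem~3.2]{bandeira}. Showing that a residual vanishes by expanding its squared norm is the classical way to find an eigenvector of a compact symmetric operator \cite{riesz}. What we add is the joint maximization over a matrix and its transpose. We do not know a source for it, although so elementary a device may be folklore.

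\section{Formulation of the upper bound}\label{sec:formulation}
We first spell out the hypothesis, in the form in which it is used in \cite[Appendix~A.3]{wangkong}.

\begin{definition}[Local linearity]
The attribution $g^y$ is \emph{locally linear} on the $\ell_p$ ball of radius $\varepsilon>0$ around $\vx$ if, whenever $\Vert\vdelta\Vert_p\leq\varepsilon$,
\begin{equation}\label{eq:linear}
  g^y(\vx+\vdelta)-g^y(\vx)=H^\top\vdelta .
\end{equation}
\end{definition}

The worst-case Euclidean deviation is the value of
\begin{equation}\label{eq:problem}
  \max_{\Vert\vdelta\Vert_p\leq\varepsilon}\ \norm{g^y(\vx+\vdelta)-g^y(\vx)} .
\end{equation}
The \emph{label constraint} further requires $\vx$ and $\vx+\vdelta$ to receive the same prediction. It only shrinks the feasible set, so any upper bound for (\ref{eq:problem}) remains valid under it.

\section{A direct proof of the upper bound}\label{sec:bound}
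\subsection{The \texorpdfstring{$\ell_2$}{L2}-norm bound without the label constraint}
The following is Theorem~1 of \cite{wangkong}, together with the tightness asserted in its proof.

\begin{theorem}\label{thm:main}
Suppose that $g^y$ is locally linear on the $\ell_2$ ball of radius $\varepsilon$ around $\vx$. Then every $\vdelta$ with $\norm{\vdelta}\leq\varepsilon$ satisfies
\[
  \norm{g^y(\vx+\vdelta)-g^y(\vx)}\leq\xi_{max}\varepsilon ,
\]
with equality at $\vdelta=\pm\varepsilon\vv_{max}$.
\end{theorem}

\begin{proof}
By compactness, choose $A\in\{H,H^\top\}$ and a unit vector $\vv$ that together maximize $s=\norm{A\vv}$. Write $A\vv=s\vu$ with $\vu$ a unit vector. Then $\vv^\top A^\top\vu=s$, so
\begin{equation}\label{eq:square}
  \norm{A^\top\vu-s\vv}^2=\norm{A^\top\vu}^2-s^2\leq0 ,
\end{equation}
where the inequality holds because $(A^\top,\vu)$ was also a candidate. Hence $A^\top\vu=s\vv$, which gives $A^\top\! A\vv=s^2\vv$ and $AA^\top\vu=s^2\vu$. One of these two matrices is $P$, so $s$ is a singular value of $H$. By the choice of $s$ and scaling,
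\begin{equation}\label{eq:matrix}
  \norm{H^\top\vdelta}\leq s\norm{\vdelta}\leq\xi_{max}\norm{\vdelta}
  \quad\text{for all }\vdelta\in\mathbb{R}^d .
\end{equation}
With Eq.~(\ref{eq:linear}), this is the bound. Equality at $\pm\varepsilon\vv_{max}$ follows from $\norm{H^\top\vv_{max}}^2=\vv_{max}^\top P\vv_{max}=\xi_{max}^2$.
\end{proof}

Note that $s=0$ needs no separate argument, since any unit vector then serves as $\vu$. The proof also bounds $\norm{H\vdelta}$, so the inequality holds under either layout convention for the gradient.

The version with a Taylor remainder \cite[Appendix~B.2]{wangkong} follows at once. There the deviation is $H^\top\vdelta+R$, and the hypothesis implies $|R_i|\leq(c-1)|(H^\top\vdelta)_i|$ for every $i$, with a constant $c\geq1$. Each coordinate of the deviation is thus at most $c|(H^\top\vdelta)_i|$ in absolute value, and Eq.~(\ref{eq:matrix}) gives the bound $c\,\xi_{max}\varepsilon$.

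\subsection{The \texorpdfstring{$\ell_\infty$}{Linf}-norm bounds without the label constraint}
The remaining results are recorded for completeness. Their derivations are those of \cite{wangkong}, and no further simplification is claimed. Since Eq.~(\ref{eq:matrix}) holds on all of $\mathbb{R}^d$, it applies to the larger $\ell_p$ balls.

\begin{corollary}\label{cor:lp}
Let $2<p\leq\infty$, and suppose that $g^y$ is locally linear on the $\ell_p$ ball of radius $\varepsilon$ around $\vx$. Then the value of problem (\ref{eq:problem}) is at most $d^{\frac12-\frac1p}\xi_{max}\varepsilon$.
\end{corollary}

For $p=\infty$ there is a second bound, which involves no singular value.

\begin{theorem}\label{thm:linf}
Suppose that $g^y$ is locally linear on the $\ell_\infty$ ball of radius $\varepsilon$ around $\vx$. Then for $\Vert\vdelta\Vert_\infty\leq\varepsilon$,
\[
  \norm{g^y(\vx+\vdelta)-g^y(\vx)}\leq\varepsilon\Big(\sum_{i,j}|P_{ij}|\Big)^{1/2}.
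\]
A corner $\vdelta\in\{-\varepsilon,\varepsilon\}^d$ gives equality if and only if $P_{ij}\delta_i\delta_j\geq0$ for all $i,j$.
\end{theorem}

Both proofs are in Appendix~\ref{app:proofs}. In \cite[Theorem~2]{wangkong}, equality at the corners is asserted without the sign condition. Appendix~\ref{app:example} shows that it can fail at every corner. The inequality itself is unaffected.

\subsection{The bound with the label constraint}
For attributions satisfying the completeness axiom, Wang \& Kong model the label constraint by a single inequality $M^\top\vdelta<b$. Here $M$ is a fixed vector and $b=f_y(\vx)-f_{y'}(\vx)$ is the margin over the runner-up label $y'$. If $b>0$, one of the two vectors $\vdelta=\pm\varepsilon\vv_{max}$ has $M^\top\vdelta\leq0<b$. Theorem~\ref{thm:main} therefore yields their conclusion that $\xi_{max}\varepsilon$ is still attained in this model.

\section{Comparison of proofs}\label{sec:comparison}
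\begin{table*}
  \centering
  \caption{Routes to Eq.~(\ref{eq:matrix}) and the work each requires after an extremum over unit vectors has been taken.}\label{tbl:compare}
  \small
  \begin{tabular}{lp{0.58\textwidth}}
    \toprule
    Route & Remaining work\\
    \midrule
    Rayleigh's inequality \cite{wangkong,horn} & Existence of an eigenvector, induction to an orthonormal eigenbasis, expansion in that basis\\
    Bilinear maximization \cite{stewart} & First-order conditions (or the equality case of Cauchy--Schwarz) in each variable, passage from the bilinear form to the norm\\
    First step of the SVD \cite{golub,bandeira} & Two basis completions, orthogonal invariance of the norm, a block-matrix estimate\\
    Symmetric operator argument \cite{riesz} & The identity $\max\norm{P\vz}=\max\vz^\top P\vz$ over unit $\vz$, expansion of a square\\
    Congruence \cite{geck} & Diagonalization by congruence, a bound for an inverse matrix (compactness is not needed)\\
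    \midrule
    This paper & Expansion of a square\\
    \bottomrule
  \end{tabular}
\end{table*}

Table~\ref{tbl:compare} lists what each route needs once its citations are unpacked. The SVD route is charged only for its first step, since the induction is unnecessary here.

The strongest competitor known to us is that first step written without coordinates. One maximizes $s=\norm{H^\top\vv}$ over unit $\vv$ and writes $H^\top\vv=s\vu$. Before the square in Eq.~(\ref{eq:square}) is of any use, one must show that $\norm{H\vu}\leq s$. This takes the further estimate
\begin{equation}\label{eq:extra}
\begin{aligned}
  \norm{H\vu}^2&=\vu^\top H^\top H\vu\\
  &\leq\norm{H^\top H\vu}\leq s\norm{H\vu},
\end{aligned}
\end{equation}
which uses Cauchy--Schwarz and the auxiliary test vector $H\vu$, and is followed by a cancellation.

Our proof dispenses with Eq.~(\ref{eq:extra}), because the set $\{H,H^\top\}$ is closed under transposition. The only price is the remark that $P$ is one of $A^\top\! A$ and $AA^\top$. The saving is small in absolute length, but it leaves a single estimate where there were two, and that estimate is an instance of the maximality defining $s$.

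\section{Conclusion}\label{sec:conclusion}
The tight $\ell_2$ bound of Wang \& Kong has been proved from the definition of a singular value. When the attribution gradient and its transpose are maximized over together, one expanded square shows that the largest stretch is a singular value. The bound follows by scaling, and its tightness by substituting $\vv_{max}$.

\appendix
\section{Proofs}\label{app:proofs}
\subsection{Proof of Corollary~\ref{cor:lp}}
\begin{proof}
For finite $p$, convexity of $t\mapsto t^{p/2}$ on $[0,\infty)$ gives
\[
  \Big(\frac1d\sum_i\delta_i^2\Big)^{p/2}\leq\frac1d\sum_i|\delta_i|^p ,
\]
that is, $\norm{\vdelta}\leq d^{\frac12-\frac1p}\Vert\vdelta\Vert_p$. For $p=\infty$ the same inequality follows from $\delta_i^2\leq\Vert\vdelta\Vert_\infty^2$. Now apply Eqs.~(\ref{eq:linear}) and (\ref{eq:matrix}).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linf}}
\begin{proof}
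By Eq.~(\ref{eq:linear}), the squared deviation is $\sum_{i,j}P_{ij}\delta_i\delta_j$, and the $(i,j)$ term is at most $\varepsilon^2|P_{ij}|$. At a corner this term has absolute value exactly $\varepsilon^2|P_{ij}|$, so equality holds precisely when no term is negative.
\end{proof}

\section{Analysis of the sign condition}\label{app:example}
Take $d=3$ and $H=I-\frac13J$, where $J$ is the all-ones matrix. The logit $f_y(\vx)=\frac12\vx^\top H\vx$ has the linear saliency map $g^y(\vx)=H\vx$. Since $H^\top=H=H^2\neq0$, we have $P=H$ and $\xi_{max}=1$, while
\[
  \sum_{i,j}|P_{ij}|=3\cdot\tfrac23+6\cdot\tfrac13=4 .
\]
The bound of Theorem~\ref{thm:linf} is thus $2\varepsilon$. By Corollary~\ref{cor:lp}, no deviation exceeds $\sqrt3\,\varepsilon$, so that bound is attained nowhere in the box.

\end{document}
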